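# Sharp Thresholds for Party Homogeneity and Factions in a Wasserstein Gradient Flow Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzetti, Hajar, and Dörfler model two vote-maximizing parties as distributions on a line that follow a Wasserstein gradient flow, with a Gaussian electorate and a Gaussian satisfaction function. They predict that each party contracts to a single position, and prove it for initial distributions supported near an equilibrium. We determine when this prediction holds globally. The answer depends on the ratio $r$ of the voters' tolerance to the spread of the electorate, through three explicit thresholds $r_1\approx0.513$, $r_2\approx0.450$, and $r_3\approx0.286$. Both parties become homogeneous from every initial condition if and only if $r\ge r_1$, and from an open dense set if and only if $r\ge r_2$. They do so from a nonempty open set if $r>r_3$, and only from a nowhere dense set if $r<r_3$. The obstruction is the formation of factions, which can be stable at the value $r\approx0.418$ fitted to the US Congress. As $r\to0$, the largest number of factions, at least one tolerance apart, in a stable equilibrium is of order $r^{-2/3}$. Finally, in the polarized regime and on a large bounded interval, the stable stationary states of the entropy-regularized model become homogeneous as the regularization vanishes.

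## I. Introduction

Some parties speak with one voice, while others are divided into wings for decades. Does competition for votes unify a party, or can it keep the party divided?

The model of Lanzetti, Hajar, and Dörfler [1] makes this question precise, because it follows the whole distribution of each party's candidates. Its central prediction is that parties polarize and become homogeneous. The convergence theorem in [1], however, assumes that every candidate starts close to the party's final position, so that the parties are almost homogeneous from the outset. Well-posedness, stability in the Wasserstein distance, and the effect of an entropy term are left open there.

We study the model from arbitrary initial conditions. We find that competition unifies the parties when voters are tolerant. When they are less tolerant, a party becomes a barrier that its rival's candidates cannot cross without losing votes, and the rival can stay split forever. We locate the transitions exactly.

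### A. Related Literature

Yang, Abrams, Kernell, and Motter [2] introduced the satisficing model for parties represented by points, and found that it polarizes below a critical tolerance. Venegeroles [3] treats point parties in several dimensions. Liu and Lin [4] study the distributional model with entropy, more parties, and seat objectives. They prove a linear stability criterion for the state in which all parties share one distribution, and explore the nonlinear dynamics numerically.

Coupled Wasserstein gradient flows converge globally under monotonicity conditions [5]. These force a unique equilibrium, so they fail in the polarized regime. For one-species interaction equations, Fellner and Raoul [6] studied equilibria made of finitely many Dirac masses and their stability under uniformly small displacements. Our Lemmas 1 and 2 follow their approach, and Lemma 2 also admits a little mass far away. Other sufficient conditions for Wasserstein stability appear in [7].

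To obtain almost global convergence, we classify second-order critical points and apply [8], [9]. This strategy is familiar from consensus problems [10], and the new part is the classification. Our result on entropy is in the spirit of the instability of mixed equilibria in perturbed finite games [11].

### B. Contributions

We make three contributions on the two-party Gaussian model of [1]. First, we find the thresholds that decide whether all, almost all, some, or almost no initial conditions lead to homogeneous parties. This also settles the Wasserstein asymptotic stability of the polarized equilibria, except at one parameter value. Second, we prove matching upper and lower bounds on the number of well-separated factions. Third, we show that weak entropic regularization destabilizes the factions.

### C. Organization

Section II recalls the model and establishes its basic properties. Section III states the main theorems. Section IV applies them to the parameters of [1], and Section V concludes. The appendix contains the proofs and a result for general electorates and more parties.

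## II. A Distributional Satisficing Model

### A. The Model from [1]

Voters have a centered Gaussian density $\rho$ with standard deviation $\sigma_0$. A voter at $x$ is satisfied with position $y$ with probability $s(x-y)=e^{-(x-y)^2/(2\sigma^2)}$, where $\sigma$ is the tolerance. Voters satisfied with both parties toss a coin, and voters satisfied with neither abstain. The expected vote of party 1 at positions $(y_1,y_2)$ is therefore
$$\tilde V_1(y_1,y_2)=\int s(x-y_1)\Big(1-\tfrac12s(x-y_2)\Big)\rho(x)\,dx .$$
The parties are distributions $\mu,\nu\in\mathcal P_2(\mathbb R)$. Party 1 ascends the Wasserstein gradient of $\iint\tilde V_1\,d\mu\,d\nu$, and party 2 behaves symmetrically. We equip $\mathcal X=\mathcal P_2(\mathbb R)^2$ with the 2-Wasserstein distance, to which all topological notions refer.

Only the ratio $r=\sigma/\sigma_0$ matters. Set
$$a=\frac1{1+r^2},\qquad \tau=1-a^2,\qquad \kappa=\frac1{2\sqrt{1+a}},\qquad \lambda=\frac\kappa\tau,\qquad \Lambda=(1+a)\lambda,$$
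and measure positions in units of $\ell=\sigma\sqrt{1+a}$. Gaussian integration gives
$$\tilde V_1(\ell p,\ell q)=\sqrt{1-a}\,\big(\omega(p)-\kappa K(p,q)\big),\tag{1}$$
where $\omega(p)=e^{-\tau p^2/2}$ and $K(p,q)=e^{-(p^2-2apq+q^2)/2}$. After rescaling time, the dynamics are
$$\begin{gathered}\partial_t\mu+\partial_p(v_\nu\mu)=0,\qquad \partial_t\nu+\partial_q(v_\mu\nu)=0,\\ v_\nu(p)=-p\,\omega(p)+\lambda\int(p-aq)K(p,q)\,d\nu(q).\end{gathered}\tag{2}$$
As observed in [1], the point game has a potential. In our units, (2) is the gradient descent of
$$\mathcal E(\mu,\nu)=\iint U\,d\mu\,d\nu,\qquad U(p,q)=\lambda K(p,q)+\frac{2-\omega(p)-\omega(q)}\tau .$$

### B. Theoretic Analysis

A pair $(\mu,\nu)$ is an *equilibrium* if $v_\nu=0$ $\mu$-a.e. and $v_\mu=0$ $\nu$-a.e.

**Lemma 1 (Well-posedness).** *System (2) defines a continuous semiflow on $\mathcal X$. Every orbit is precompact, and its limit set is a connected set of equilibria. There is $R=R(r)$ such that $p\,v_\nu(p)<0$ for all $\nu$ and all $|p|>R$. Every equilibrium consists of finitely many atoms in $[-R,R]$.*

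We call these atoms *factions*. An equilibrium is *homogeneous* if each party has only one. If the factions of the two parties are displaced by $\xi(p)$ and $\eta(q)$, the second derivative of $\mathcal E$ is
$$Q(\xi,\eta)=\iint\big(U_{pp}\,\xi(p)^2+2U_{pq}\,\xi(p)\eta(q)+U_{qq}\,\eta(q)^2\big)\,d\mu\,d\nu .$$
The equilibrium is *semistable* if $Q$ is positive semidefinite, and *strictly stable* if $Q$ is positive definite.

**Lemma 2 (Stability).** *A strictly stable equilibrium is Lyapunov stable in $\mathcal X$.*

The number $\Lambda$ is decreasing in $r$. It equals one at the polarization threshold $r_c\approx0.807$ of [2].

**Proposition 3 (Adapted from [1], [2]).** *The homogeneous equilibria are $\mathbf e_0=(\delta_0,\delta_0)$ and, if $r<r_c$, the polarized states*
$$\mathbf e_\pm=(\delta_{\pm p^*},\delta_{\mp p^*}),\qquad p^*=\frac{\sqrt{2\ln\Lambda}}{1+a}.$$
*If $r<r_c$, then $\mathbf e_\pm$ are strictly stable and $\mathbf e_0$ is not semistable.*

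## III. Homogeneity and Factions

Let $\mathcal H\subset\mathcal X$ be the set of initial conditions for which the variances of both parties tend to zero. By Lemma 1 and Proposition 3, these are exactly the initial conditions whose solutions converge to a homogeneous equilibrium.

### A. Three Thresholds

For $\lambda\ge1$, define
$$u=\frac{2\ln\lambda}{a^2},\qquad b=\sqrt u,\qquad F=ue^{\tau u/2}+u-\tau u^2-1,$$
$$\psi(w)=w\,\frac{\lambda-e^{w^2/2}}{e^{w^2/2}-\kappa},\qquad M=\max_{w\ge0}\psi(w).$$
We have $v_{\delta_0}(p)=p\,\omega(p)(\lambda e^{-a^2p^2/2}-1)$. So, for $\lambda>1$,
$$\mathbf e_f=\big(\tfrac12\delta_{-b}+\tfrac12\delta_b,\ \delta_0\big)$$
is an equilibrium, in which a centrist party separates the two wings of its rival.

**Lemma 4 (Thresholds).** *There are numbers $r_c>r_1>r_2>r_3>0$ such that $\lambda-1$ has the sign of $r_1-r$ and, for $r<r_1$,*

- *$F$ has the sign of $r_2-r$;*
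- *$M-p^*$ has the sign of $r_3-r$.*

Solving $\lambda=1$, $F=0$, and $M=p^*$ numerically gives $r_1\approx0.513$, $r_2\approx0.450$, and $r_3\approx0.286$.

### B. Theoretic Analysis

The key step is to show that, as the tolerance decreases, no arrangement of factions appears before $\mathbf e_f$ or becomes stable before it. This holds whatever the number, sizes, and positions of the factions.

**Theorem 5 (Equilibria).**

1. *If $r\ge r_1$, every equilibrium is homogeneous.*
2. *If $r>r_2$, every semistable equilibrium is homogeneous. If $r=r_2$, the only exceptions are $\mathbf e_f$ and its image under exchange of the parties.*
3. *If $r<r_2$, then $\mathbf e_f$ is strictly stable.*

This leads to our main result.

**Theorem 6 (Phase diagram).**

1. *$\mathcal H=\mathcal X$ if and only if $r\ge r_1$.*
2. *$\mathcal H$ is dense if and only if $r\ge r_2$. For $r_2\le r<r_c$, an open dense set of initial conditions converges to $\mathbf e_+$ or $\mathbf e_-$. For $r_2<r<r_c$ and any finite numbers of equally weighted candidates, so does Lebesgue-almost every choice of initial positions.*
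3. *If $r_3<r<r_c$, then $\mathbf e_\pm$ are locally asymptotically stable in $\mathcal X$.*
4. *If $r<r_3$, then $\mathcal H$ is nowhere dense and contains no pair in which either distribution has full support. In particular, $\mathbf e_\pm$ are Lyapunov stable but not asymptotically stable.*

There are thus four regimes.

| Tolerance | Initial conditions that lead to homogeneous parties |
|---|---|
| $r\ge r_1$ | all |
| $r_2\le r<r_1$ | an open dense set, but not all |
| $r_3<r<r_2$ | one nonempty open set does, and another does not |
| $r<r_3$ | a nowhere dense set, containing no nondegenerate Gaussians |

Next, we ask how far the parties can fragment. This statement uses the original units.

**Theorem 7 (Number of factions).** *There are absolute constants $c,C>0$ such that the following holds for $r\le1$.*

1. *Every equilibrium is supported in $\{|y|\le C\sigma r^{-2/3}\}$.*
2. *For every integer $1\le n\le cr^{-2/3}$, there is a strictly stable equilibrium in which each party has $n$ factions of equal size. The factions of the two parties alternate, and consecutive ones are more than $2\sigma$ apart.*

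*Hence the largest number of factions at mutual distances at least $\sigma$ in a Lyapunov stable equilibrium is $\Theta(r^{-2/3})$ as $r\to0$.*

The exponent comes from a balance of forces. In scaled units, two neighboring factions repel each other with a force of order at most $\lambda/n^2\asymp r^{-2}/n^2$. This must offset the pull toward the center on all the factions beyond them, which is of order $n$.

Finally, we add entropy. Since $U$ is bounded, diffusion on the whole line has no stationary state, so we work on $I=[-A,A]$ with $A>R$. Consider the gradient flow of $\mathcal E+\varepsilon\int\mu\ln\mu+\varepsilon\int\nu\ln\nu$ with no-flux boundary conditions. Its stationary states satisfy
$$\mu(p)\propto\exp\Big(-\frac1\varepsilon\int U(p,q)\,d\nu(q)\Big),\tag{3}$$
and symmetrically for $\nu$. We call such a state *semistable* if its second variation is nonnegative:
$$\varepsilon\int\phi^2d\mu+\varepsilon\int\chi^2d\nu+2\lambda\iint K\,\phi(p)\chi(q)\,d\mu\,d\nu\ge0\tag{4}$$
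for all bounded $\phi,\chi$ with $\int\phi\,d\mu=\int\chi\,d\nu=0$. Every local minimizer is semistable.

**Theorem 8 (Regularization).** *Fix $r<r_c$ and $A>R$. For every neighborhood of $\{\mathbf e_+,\mathbf e_-\}$ and all sufficiently small $\varepsilon>0$, every semistable stationary state lies in that neighborhood.*

### C. Discussion

Three comments help to interpret these results. First, Theorem 6 is consistent with the local theorem of [1], which requires the entire support to be near the equilibrium. Below $r_3$, an arbitrarily small share of candidates placed far enough beyond the rival party never rejoins its own.

Second, factions allow more extreme positions. As $r\to0$, homogeneous parties sit at a distance of order $\sigma_0r\sqrt{\ln(1/r)}$ from the center. Stable factions reach distances of order $\sigma_0r^{1/3}$.

Third, entropy is suggested in [1] as a way to make parties more heterogeneous. A weak entropy term does widen each faction, but by Theorem 8 it also destabilizes every split into distinct wings.

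## IV. Results for the US Congress

We now evaluate our formulas at the parameters of [1], where $\sigma_0=0.93$.

### A. Nominal Parameters

The simulation in [1] uses $\sigma=0.6$, so $r\approx0.645$ lies between $r_1$ and $r_c$. By Theorem 6, the homogenization observed there occurs from every initial condition, and polarization occurs from an open dense set.

### B. Fitted Parameters

The fit to congressional data gives $\sigma=0.389$, so $r\approx0.418$ lies between $r_3$ and $r_2$. Two kinds of stable outcome coexist.

In the polarized state, the parties sit near $\pm0.38$ and, by (1), each receives about $30.5\%$ of the electorate. In $\mathbf e_f$, a centrist party receives about $29.1\%$, while its rival has wings near $\pm0.47$ and receives about $25.1\%$. Both parties do worse in the second state, yet all sufficiently close solutions stay near it forever. Homogeneity in the calibrated model therefore depends on the initial condition.

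## V. Conclusion

We determined when vote maximization makes the parties homogeneous in the two-party Gaussian model of [1]. Three explicit thresholds separate four regimes, the number of well-separated stable factions follows a $2/3$ power law, and weak entropic regularization destabilizes the factions.

We have not treated the boundary case $r=r_3$. Theorem 7 does not say how many factions a typical initial condition produces. Theorem 8 concerns stationary states, and leaves open how long factions survive under weak noise.

## Appendix

### A. Proofs

The model is invariant under reflection and under exchange of the parties. We often use
$$\lambda\tau=\kappa<\tfrac12,\qquad a^2\lambda=\lambda-\kappa,\qquad \lambda(1-a)<\tfrac12 .$$
Put
$$w=ap-q,\qquad g=g(w)=e^{-w^2/2},\qquad h(w)=\frac{a\lambda w}{e^{w^2/2}-\kappa}.$$
Since $K=\omega(p)g(w)$ and $p-aq=\tau p+aw$, we have $v_\nu=\omega\Phi_\nu$ with
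$$\Phi_\nu(p)=-p+\int(\kappa p+a\lambda w)g\,d\nu=\int(1-\kappa g)\big(h(w)-p\big)\,d\nu.\tag{5}$$
Writing $p-aq=a(p-q)+(1-a)p$ instead gives
$$v_\nu(p)=-\zeta_\nu(p)\,p\,\omega(p)+a\lambda\int(p-q)K\,d\nu,\qquad \tfrac12\le\zeta_\nu\le1.\tag{6}$$

Suppose $\lambda>1$, and let $\theta=\sqrt{2\ln\lambda}=ab$ and $z=e^{w^2/2}/\lambda$. Then
$$h(w)=\frac{aw}{z-\tau},\qquad \psi(w)=ah(w)-w=w\,\frac{1-z}{z-\tau},\tag{7}$$
$$\operatorname{sign}v_{\delta_q}(p)=\operatorname{sign}\big(\psi(ap-q)-q\big).\tag{8}$$
The odd function $\psi$ is positive on $(0,\theta)$ and decreases strictly from $0$ to $-\infty$ on $[\theta,\infty)$. So, for $q>0$, the equation $\psi(w)=q$ has exactly one negative root, which is below $-\theta$. Any other root lies in $(0,\theta)$ and requires $q\le M$.

For every $\lambda$, we have $U_{pq}=\lambda K\,(a-w(p-aq))$. At a zero of $v_\nu$, differentiating (5) gives
$$\int U_{pp}\,d\nu=-v_\nu'(p)=\omega(p)-\int(aU_{pq}+\kappa K)\,d\nu .$$
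Hence, at an equilibrium and for constant $\xi,\eta$, we have $Q=S_1\xi^2+2S_{12}\xi\eta+S_2\eta^2$, where
$$\begin{gathered}J=\lambda\iint K\,d\mu\,d\nu,\qquad S_{12}=\iint U_{pq}\,d\mu\,d\nu,\\ S_1=\int\omega\,d\mu-aS_{12}-\tau J,\qquad S_2=\int\omega\,d\nu-aS_{12}-\tau J.\end{gathered}\tag{9}$$

**Proof of Lemma 1.** All derivatives of $U$ are bounded. So $v_\nu$ is bounded and Lipschitz, and $\nu\mapsto v_\nu$ is Lipschitz with values in $C^1_b(\mathbb R)$. Solutions of the continuity equation for such fields are transported along characteristics [12, Section 8.1]. In terms of quantile functions, (2) is then an ODE in $L^2(0,1)^2$ with globally Lipschitz right-hand side, and it preserves monotonicity. This gives the semiflow.

By (5), we may take $R=\max h$. Every characteristic then satisfies
$$|p(t)|\le\max(|p(0)|,R).\tag{10}$$
Thus second moments are uniformly integrable along an orbit, and the orbit is precompact. Since $\dot{\mathcal E}=-\int v_\nu^2\,d\mu-\int v_\mu^2\,d\nu$, LaSalle's principle gives the claim on limit sets. Finally, $v_\nu$ is real analytic and nonzero outside $[-R,R]$, so it has finitely many zeros. ∎

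**Proof of Lemma 2.** Let $Z^*$ list the positions of the atoms, and let $\dot Z=G(Z)$ be system (2) for atoms with these masses. In the mass-weighted inner product, strict stability gives
$$\langle G(Z),Z-Z^*\rangle\le-c|Z-Z^*|^2$$
near $Z^*$. It also shows that each party's velocity has negative derivative at each of its atoms.

Fix a small $\eta>0$. If the initial condition is close enough to the equilibrium, then the $\eta$-neighborhood of each atom carries that atom's mass up to an error $\eta$, and the integral of $1+p^2$ over the remaining mass is at most $\eta$. Let $Z(t)$ be the characteristics of this solution that start at $Z^*$.

Consider the maximal time interval on which $Z(t)$ stays in a small fixed ball around $Z^*$ and each transported neighborhood stays within $2\eta$ of its component of $Z(t)$. On this interval, the velocity fields are $O(\eta)$-close in $C^1$ to those generated by the atoms at $Z(t)$. They are therefore decreasing near each atom, so the neighborhoods stay within $\eta$ of $Z(t)$. Moreover, $\dot Z=G(Z)+O(\eta)$, so $|Z(t)-Z^*|=O(\eta)$. For small $\eta$, the interval is thus $[0,\infty)$.

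By (10), the remaining mass and the mass errors contribute $O(\eta)$ to the squared distance from the equilibrium at all times. ∎

**Proof of Proposition 3.** The pair $(\delta_p,\delta_q)$ is an equilibrium if and only if
$$p\,\omega(p)=\lambda K(p-aq),\qquad q\,\omega(q)=-\lambda Kw.$$
Suppose $|p|>|q|$. Then $q\ne0$, and
$$a\lambda K\,\frac{p^2-q^2}{|pq|}=\omega(q)-\omega(p)\le\tfrac12\tau\,\omega(q)(p^2-q^2).$$
Using the second equation and $p=h(w)$, we get
$$2a\le\tau|pw|=\frac{a\kappa w^2g}{1-\kappa g}<a,$$
which is impossible. So $|p|=|q|$. The case $p=q\ne0$ contradicts (6). The case $p=-q\neq0$ is equivalent to $\Lambda g((1+a)p)=1$, that is, to $\Lambda>1$ and $|p|=p^*$.

Let $r<r_c$. At $\mathbf e_0$, (9) gives $Q(1,-1)=2(1-\Lambda)<0$. At $\mathbf e_\pm$, with $T=2\ln\Lambda$, it gives $S_1=S_2=aJ(1+T)$ and $S_{12}=J(a-T)$. Since
$$(1-a)T\le2(1-a)(\Lambda-1)=2(\kappa-1+a)<2a,$$
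we have $S_1>|S_{12}|$. ∎

**Proof of Lemma 4.** We use $a$ as the parameter. We have $\lambda(0)=\frac12$ and
$$\frac{\lambda'}\lambda=\frac1{1-a}-\frac3{2(1+a)}.$$
So $\lambda$ decreases until $a=\frac15$ and then increases to infinity, crossing $1$ at a unique $a_1$. Since $\Lambda>\lambda$, we have $r_1<r_c$. At $a^2=\frac58$, we find $\lambda=0.996\ldots$, so
$$a\ge a_1\ \Longrightarrow\ a^2>\tfrac58,\quad a>0.79,\quad \kappa<\tfrac38.\tag{11}$$

For $a\ge a_1$, we have
$$\frac{2\ln\lambda}a\le\lambda\le\frac1{4(1-a)}<\frac{\lambda'}\lambda,$$
so $u$ is strictly increasing. Also $x=\tau u=2\kappa\ln\lambda/(a^2\lambda)<1$. Regarding $F$ as a function of $(u,\tau)$,
$$\partial_uF=e^{x/2}(1+x/2)+1-2x>0,\qquad \partial_\tau F=u^2\big(\tfrac12e^{x/2}-1\big)\le0 .$$
Since $\tau$ decreases, $F$ is strictly increasing in $a$. It equals $-1$ at $a_1$. At $a=0.8318$, we find $\lambda=1.1990\ldots$, $u=0.5246\ldots$, and $F=0.008\ldots>0$. So $F$ has a unique zero $a_2$, and
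$$a_1<a\le a_2\ \Longrightarrow\ \lambda<\tfrac65,\quad a<\tfrac56,\quad u<0.53,\quad \theta^2<0.37.\tag{12}$$
In this range, $z-\tau\ge(1-\kappa)/\lambda>\frac12$. Together with $1-z\le(\theta^2-w^2)/2$, this gives
$$M\le\max_{0\le w\le\theta}w(\theta^2-w^2)=\frac{2\theta^3}{3\sqrt3}<\frac\theta7<p^*.\tag{13}$$

Finally, let $a>a_1$ and fix $w>0$ with $\psi(w)>0$. Since $2\ln\Lambda>2\ln1.79>1.16$,
$$\partial_a\ln\psi(w)\ge\frac{\lambda'}\lambda-\frac{|\kappa'|}{1-\kappa}\ge\frac1{1-a}-\frac2{1+a},\qquad (\ln p^*)'\le\frac1{1.16(1-a)}-\frac1{1+a}.$$
The difference is at least $\frac{0.13}{1-a}-\frac1{1+a}>0$. Hence $M/p^*$ is strictly increasing. It tends to infinity as $a\to1$, because $M\ge\psi(1)$ grows linearly in $\lambda$. By (13), it crosses $1$ at a unique $a_3>a_2$. ∎

**Proof of Theorem 5.** We proceed in four steps.

*Step 1: a necessary condition for factions.* Suppose that $\mu$ has at least two atoms. Then $\Phi_\nu$ has two zeros, so it has a zero $p_0$ with $\Phi_\nu'(p_0)\ge0$. Write $\mathbb E$ for integration against $\nu$, with $w=ap_0-q$. By (5),
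$$p_0(1-\kappa\,\mathbb Eg)=a\lambda\,\mathbb E[wg].\tag{14}$$
Differentiating (5) and substituting (14) gives
$$0\le\Phi_\nu'(p_0)=-1+\lambda\,\mathbb E[(1-a^2w^2)g]-\tau p_0^2(1-\kappa\,\mathbb Eg).\tag{15}$$
This is impossible if $\lambda<1$. If $\lambda=1$, it forces $p_0=0$ and $\nu=\delta_0$, but then $v_\nu$ has only one zero. This proves part 1.

*Step 2: the equilibrium $\mathbf e_f$.* Here $J=e^{-\tau u/2}$, and (9) gives
$$\frac{S_1}J=a^2u,\qquad \frac{S_2}J=e^{\tau u/2}-1+a^2u,\qquad \frac{S_{12}}J=a(1-u).\tag{16}$$
Thus $S_1S_2-S_{12}^2=a^2J^2F$. The remaining direction is $\xi(\pm b)=\pm1$, $\eta=0$. It is $Q$-orthogonal to the constant directions and has $Q=S_1>0$. So $\mathbf e_f$ is strictly stable if $F>0$, and semistable exactly when $F\ge0$. This proves part 3.

For part 2, we may now assume $a_1<a\le a_2$, so that (11)–(13) hold and $F\le0$.

*Step 3: exactly one party is split.* Let $\nu=\delta_q$ with $q\ge0$, let $\mu$ have at least two atoms, and suppose $(\mu,\nu)\ne\mathbf e_f$. We compare the three coefficients in (9) with (16).

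Define the average $\langle f\rangle=J^{-1}\int f\lambda K\,d\mu$, and put $\tilde w=p-aq$. At each atom we have $p=h(w)$ and $q=\psi(w)$, and hence
$$\tilde w=zp=\frac{awz}{z-\tau}=\frac{aw}{1-\kappa g}.$$
Let $Y=\omega(q)/J$. Since $K=\omega(q)g(\tilde w)$, we have $Y=\langle e^{\tilde w^2/2}\rangle/\lambda$. The equilibrium condition for party 2 reads $\langle w\rangle=-qY$. Since $a\tilde w=w+\tau q$,
$$X:=\langle aw\tilde w\rangle=\langle w^2\rangle-\tau q^2Y .$$
In this notation, (9) becomes
$$\frac{S_1}J=\langle z\rangle-1+X,\qquad \frac{S_2}J=Y-1+X,\qquad \frac{S_{12}}J=a-\frac Xa.\tag{17}$$

We claim that $w^2<\frac58$ at every atom, and that
$$\langle z\rangle<1.\tag{18}$$
If $q=0$, the atoms have $w\in\{0,\pm\theta\}$, so $z\le1$. If $\langle z\rangle=1$, there is no atom at $0$, and $\langle w\rangle=0$ then forces $(\mu,\nu)=\mathbf e_f$. So the claim holds in this case.

Let $q>0$. At least one atom has $w\in(0,\theta)$, so $q<\theta/7$ by (13). An atom with $w<-\theta$ satisfies $(z-1)/(z-\tau)=q/|w|<\frac17$. This gives $z-1<a^2/6$ and
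$$w^2=\theta^2+2\ln z<0.37+a^2/3<\tfrac58.$$
So every atom has $w^2<\frac58$ and $\tilde w^2<\frac85a^2<1.12$. Consequently, $Y<e^{0.56}<1/u$.

The derivative $h'(w)$ has the sign of $1-\kappa g-w^2$, so $h$ is increasing on $\{w^2\le\frac58\}$. Also $h(\theta)=b$. An atom with $w<-\theta$ therefore has $p\le-b$. An atom with $0<w<\theta$ has $0<p\le b$, and
$$q=\frac{(1-z)p}a\le\frac{\theta(\theta-w)b}a=u(\theta-w).$$
Since $ap=w+q$, such an atom in fact satisfies
$$0<p\le b':=b-\frac qa\Big(\frac1u-1\Big).$$
In both cases, $(p-b')(p+b)/p\le0$. Averaging, and using $a\langle p\rangle=q(1-Y)$, we get
$$bb'\Big\langle\frac1p\Big\rangle\ge\langle p\rangle+b-b'=\frac qa\Big(\frac1u-Y\Big)>0.$$
As $z=1-aq/p$, this proves (18).

By Jensen's inequality and (18),
$$X\le\langle w^2\rangle=\theta^2+2\langle\ln z\rangle<a^2u.\tag{19}$$
Next, at the atoms we have $\tilde w^2/2=\varphi(z)$, where
$$\varphi(z)=\frac{a^2z^2\ln(\lambda z)}{(z-\tau)^2}.$$
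Consider the interval on which $w^2=2\ln(\lambda z)\in[0,1]$. There, put $\beta=\tau/(z-\tau)\le\kappa/(1-\kappa)<\frac35$ and $k=a^2(1+\beta)^2$. Differentiation gives
$$z\varphi'=k(1-\beta w^2)>0,\qquad z^2\varphi''=k\big(-1-4\beta+(3\beta^2+2\beta)w^2\big).$$
Since $k(1-\beta w^2)^2\le(1+\beta)^2(1-\beta w^2)$, we obtain
$$\frac{z^2(\varphi''+\varphi'^2)}k\le\beta\big(\beta-2+w^2(1+\beta-\beta^2)\big)\le\beta\big(\tfrac35-2+\tfrac54\big)<0.$$
So $e^\varphi$ is increasing and concave. Jensen's inequality and (18) give
$$Y\le e^{\varphi(1)}/\lambda=e^{\tau u/2}.\tag{20}$$

By (17)–(20), $S_1/J$ and $S_2/J$ are smaller than their values in (16), while $S_{12}/J>a(1-u)>0$. If $S_1,S_2\ge0$, it follows that $S_1S_2-S_{12}^2<a^2J^2F\le0$. So the equilibrium is not semistable.

*Step 4: both parties are split.* We show that both parties are concentrated near the center, so that shifting them in opposite directions lowers the energy.

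The tangent to $e^{w^2/2}$ at $w=0.85$ shows that $e^{w^2/2}\ge\frac38+\frac65w$ for $w\ge0$. Since $a\lambda<1$ and $\kappa<\frac38$, we get $R\le\frac56$.

Use the notation of Step 1, and let
$$\alpha=1-\frac1\lambda<\frac16,\qquad f(w)=1-g+\tfrac58w^2g.$$
By (15) and (11), $\mathbb E[1-g]\le\mathbb Ef\le\alpha$. Put $x=ap_0$ and $m=\mathbb E[wg]$. By (14), $x=\gamma m$ with $\gamma=(\lambda-\kappa)/(1-\kappa\,\mathbb Eg)$. Since $1/\lambda\le\mathbb Eg\le1$,
$$1\le\gamma\,\mathbb Eg\le\gamma\le\tfrac43 .$$

On the support of $\nu$, we have $q=x-w$ and $|q|\le\frac56$, so $-xw\le\frac56|w|-w^2$. Therefore
$$q^2-x^2+2xwg=w^2-2xw(1-g)\le w^2+\big(\tfrac53|w|-2w^2\big)(1-g)\le\tfrac65f(w).$$
To check the last inequality, note that the difference of its two sides is
$$(1-g)\Big(\frac{2+w^2}4+\big(|w|-\tfrac56\big)^2+\frac1{180}\Big)-\frac{w^2}4,$$
which is nonnegative because $1-g\ge w^2/(2+w^2)$. Taking expectations,
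$$\mathbb Eq^2\le\tfrac65\alpha-\gamma(2-\gamma)m^2\le\tfrac65\alpha-\tfrac89m^2 .$$
Moreover, $\mathbb Eq=(\gamma\,\mathbb Eg-1)m+\mathbb E[q(1-g)]$, so
$$(\mathbb Eq)^2\le\big(\tfrac13|m|+\tfrac56\alpha\big)^2\le\tfrac89m^2+\tfrac{50}{63}\alpha^2.$$
Adding the two bounds gives $\mathbb Eq^2+(\mathbb Eq)^2\le\frac43\alpha$. The same bound holds for $\mu$, because $\nu$ is also split. Thus $D=p^2-2apq+q^2$ satisfies
$$\iint D\,d\mu\,d\nu\le\tfrac83\alpha,$$
and $0\le D<3$ on the supports.

We also have
$$w(p-aq)=\tfrac{1+a}2D-\tfrac{1-a}2(p+q)^2\le\tfrac{11}{12}D.$$
The function $e^{-D/2}(1-\frac{11}{12}D)$ is convex and decreasing on $[0,3]$. By Jensen's inequality,
$$\begin{aligned}(1+a)S_{12}+\tau J&=\Lambda\iint e^{-D/2}\big(1-w(p-aq)\big)\,d\mu\,d\nu\\ &\ge(1+a)\,e^{-4\alpha/3}\,\frac{1-22\alpha/9}{1-\alpha}\\ &\ge1.79\cdot e^{-2/9}\cdot\tfrac{32}{45}>1.01 .\end{aligned}$$
Hence $Q(1,-1)\le2-2\big((1+a)S_{12}+\tau J\big)<0$, and the equilibrium is not semistable. This completes part 2. ∎

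**Proof of Theorem 6.**

*Part 1.* If $r\ge r_1$, there are at most three equilibria, all homogeneous. Limit sets are connected, so every solution converges to one of them. If $r<r_1$, then $\mathbf e_f\notin\mathcal H$.

*Part 3.* By Lemmas 1 and 2 and Proposition 3, it suffices to show that $\mathbf e_\pm$ are isolated equilibria. This is clear for $r\ge r_1$. For $r_3<r<r_1$, we have $M<p^*$, so by (8) each of $v_{\delta_{\pm p^*}}$ has exactly one zero. That zero is simple, by strict stability. For $\nu$ near $\delta_{\pm p^*}$, the field $v_\nu$ is $C^1$-close to $v_{\delta_{\pm p^*}}$ and has no zeros outside $[-R,R]$, so it also has exactly one zero. Thus all equilibria near $\mathbf e_\pm$ are homogeneous, and Proposition 3 gives isolation.

*Part 2.* If $r<r_2$, then $\mathbf e_f$ is Lyapunov stable, so one of its neighborhoods is disjoint from $\mathcal H$. The case $r\ge r_c$ follows from part 1.

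Let $r_2\le r<r_c$, and consider parties with $N_1$ and $N_2$ equally weighted candidates. Then (2) is the gradient flow of a real analytic function on $\mathbb R^{N_1+N_2}$, for a constant metric, and its trajectories are bounded. We use two known facts.

- Every bounded trajectory of an analytic gradient flow converges [8].
- For a $C^1$ diffeomorphism of $\mathbb R^N$, the points whose iterates converge to some fixed point with an eigenvalue of modulus greater than one form a Lebesgue null set [9].

Apply the second fact to the time-one map. It follows that almost every trajectory converges to a critical point with positive semidefinite Hessian. Moving coincident candidates together shows that this limit is a semistable equilibrium.

If $r>r_2$, the limit is $\mathbf e_+$ or $\mathbf e_-$, by Theorem 5 and Proposition 3. If $r=r_2$, the same holds when $N_1$ and $N_2$ are odd, since neither party can then split in half. Such empirical measures are dense in $\mathcal X$, so the union of the basins of $\mathbf e_\pm$ is dense. It is open by part 3.

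*Part 4.* We use the following barrier property. If $v_{\nu(t)}(\hat p)>0$ for all $t\ge T$, then no characteristic crosses $\hat p$ from right to left after time $T$. So $\mu(t)((\hat p,\infty))$ is nondecreasing for $t\ge T$.

Consider $\mathbf e_-=(\delta_{-p^*},\delta_{p^*})$. Since $M>p^*$, (8) gives $\hat p>p^*$ with $v_{\delta_{p^*}}(\hat p)>0$. By Lyapunov stability, $\mathbf e_-$ has an open neighborhood $\mathcal U$ such that $v_{\nu(t)}(\hat p)>0$ forever along solutions starting in $\mathcal U$.

Let $O$ be the set of initial conditions whose solution, at some time $T$, lies in $\mathcal U$ and has $\mu(T)((\hat p,\infty))>0$. This set is open. By the barrier property, it is disjoint from the basin of $\mathbf e_-$. Since the flow preserves full support, $O$ contains every initial condition whose solution enters $\mathcal U$ and whose first component has full support. Hence the basin contains no such initial condition. Measures with full support are dense, so the basin also lies in $\overline O\setminus O$, which is nowhere dense. Symmetry covers the second component and $\mathbf e_+$.

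Finally, suppose that a solution converges to $\mathbf e_0$. Since $v_{\delta_0}'(0)=\lambda-1>0$, there are $\eta,c,T>0$ such that, for $t\ge T$,
$$v_{\nu(t)}'\ge c\ \text{ on }[-\eta,\eta],\qquad v_{\nu(t)}(-\eta)<0<v_{\nu(t)}(\eta).$$
By the barrier property, $\mu(t)$ must be supported in $[-\eta,\eta]$ for all $t\ge T$. Distinct characteristics in this interval separate exponentially, so $\mu(0)$ is a Dirac mass. The same holds for $\nu(0)$. Pairs of Dirac masses form a nowhere dense set, which completes the proof. ∎

**Proof of Theorem 7.** For $r\le1$, we have $\lambda\asymp r^{-2}$ and $\sigma<\ell<\sqrt2\,\sigma$. We work in scaled units, and $c,C$ denote absolute constants that may change from line to line.

*Part 1.* Let $m=\mu+\nu$ and suppose $L=\max\operatorname{supp}m>0$. We show that $L^3\le C\lambda$. Since $R\le2\lambda$, we have $(1-a)|p|\le1$ on the support. For atoms $q<p$, it follows that
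$$(p-q)K=\omega(p)(p-q)\,g\big(p-q-(1-a)p\big)\le C\omega(p)e^{-(p-q)}.$$
Define
$$m_-(x)=\int_{q\le x}e^{q-x}\,dm(q),\qquad m_+(x)=\int_{p>x}e^{x-p}\,dm(p).$$
For $0<x<L$, sum the equilibrium equations in the form (6), weighted by mass, over the atoms of both parties to the right of $x$. Interactions between two such atoms cancel. This leaves
$$x\int_{p>x}\omega\,dm\le C\lambda\,m_-(x)\int_{p>x}\omega(p)e^{x-p}\,dm(p).\tag{21}$$
In particular, $x\le C\lambda m_-(x)$. Since $\int m_-\,dx=2$, we get $L^2\le C\lambda$, and hence $\omega\ge c$ on $[0,L]$. So (21) also gives
$$x\,m((x,\infty))\le C\lambda\,m_-(x)m_+(x).$$

Let $P(x)=\int_x^\infty(m_-+m_+)\,dx'$. Then $0<P(x)\le m_-(x)+2m((x,\infty))\le4$. Almost everywhere on $(0,L)$,
$$xP\le C\lambda(m_-^2+2m_-m_+)\le C\lambda\,(P')^2.$$
Thus $-(\sqrt P)'\ge c\sqrt{x/\lambda}$. Integrating over $(0,L)$ yields $L^3\le C\lambda$. Reflection bounds the left end of the support.

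*Part 2.* Assume that $B=\lambda/n^3$ exceeds a large absolute constant, so that $\lambda$ is large as well. Put $L_0=1/(2\sqrt\tau)\ge\sqrt{\lambda/2}$. Place masses $1/n$ at $x_1<\dots<x_{2n}$, assigning odd indices to party 1 and even indices to party 2. Minimize $\mathcal E$ under the constraints
$$|x_i|\le L_0,\qquad x_{i+1}-x_i\ge2.$$
If $v_i$ is the velocity of the $i$th atom, then $\partial_{x_i}\mathcal E=-v_i/n$.

Since $K\le e^{-(p-q)^2/4}$, the feasible point $x_i=2i$ has energy at most $C(n^2+\lambda/n)\le CBn^2$. On $[-L_0,L_0]$, we have $(1-\omega(p))/\tau\ge p^2/4$. So a minimizer satisfies
$$\frac1n\sum_i|x_i|\le C\sqrt B\,n.\tag{22}$$

We show that no constraint is active. Suppose $x_i\ge1$, and either $i=1$ or $x_i-x_{i-1}>\ln\lambda$. In (5), rival atoms to the right of $x_i$ have $w<0$, and those to its left have $w\ge\ln\lambda-1$. Hence
$$\frac{v_i}{\omega(x_i)}\le-\tfrac12+\lambda(\ln\lambda)\,g(\ln\lambda-1)<0.$$
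Moving $x_i$ to the left is then feasible and lowers the energy, a contradiction. Thus $x_{2n}\le1+2n\ln\lambda<L_0$. By symmetry, $x_1>-L_0$.

Suppose next that $x_{i+1}-x_i=2$. Then $K(x_i,x_{i+1})\ge e^{-9/4}$. When (6) is summed over $j>i$, interactions within this block cancel and all other interactions are positive. By (22),
$$\frac1n\sum_{j>i}v_j\ge\frac{c\lambda}{n^2}-C\sqrt B\,n=(cB-C\sqrt B)\,n>0.$$
Moving the block to the right lowers the energy, again a contradiction. So the minimizer is an equilibrium whose gaps all exceed $2$.

It remains to prove strict stability. In the coordinates
$$y_1=\sqrt{\tfrac{1+a}2}\,(p-q),\qquad y_2=\sqrt{\tfrac{1-a}2}\,(p+q),$$
we have $K=e^{-|y|^2/2}$, and every pair of rival atoms has $y_1^2\ge2$. Since $(y\cdot d)^2\ge\frac12y_1^2d_1^2-y_2^2d_2^2$, the second derivative of $K$ in a direction $d$ satisfies
$$K\big((y\cdot d)^2-|d|^2\big)\ge-K(1+y_2^2)\,d_2^2\ge-\tfrac12d_2^2 .$$
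A displacement $(\xi,\eta)$ has $d_2^2\le(1-a)(\xi^2+\eta^2)$. So the Hessian of $\lambda K$ in $(p,q)$ is at least $-\frac14\,\mathrm{Id}$. On $[-L_0,L_0]$, we have $-\omega''/\tau=(1-\tau p^2)\omega>\frac12$. Hence $\nabla^2U\ge\frac14\,\mathrm{Id}$ at every rival pair, and $Q$ is positive definite.

The last assertion of the theorem follows from the two parts and Lemma 2. ∎

**Proof of Theorem 8.** By compactness, it suffices to identify the limit $(\mu,\nu)$ of a convergent sequence of semistable states $(\mu_\varepsilon,\nu_\varepsilon)$ with $\varepsilon\to0$. The potentials in (3) converge uniformly. So $\mu$ is supported on the global minimizers of $\int U(\cdot,q)\,d\nu(q)$, and symmetrically for $\nu$. These minimizers are interior because $A>R$. Hence $(\mu,\nu)$ is an equilibrium of (2).

For smooth $\xi,\eta$ compactly supported in $(-A,A)$, set $\phi_\xi=(\xi\mu_\varepsilon)'/\mu_\varepsilon$ and $\chi_\eta=(\eta\nu_\varepsilon)'/\nu_\varepsilon$. Both have mean zero. Since $\varepsilon\mu_\varepsilon'=v_{\nu_\varepsilon}\mu_\varepsilon$, integration by parts gives
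$$\varepsilon\int\phi_\xi^2\,d\mu_\varepsilon=\int\big(\varepsilon\xi'^2-v_{\nu_\varepsilon}'\xi^2\big)\,d\mu_\varepsilon,$$
and likewise for $\chi_\eta$. The cross term in (4) becomes $2\iint U_{pq}\,\xi\eta\,d\mu_\varepsilon\,d\nu_\varepsilon$. In the limit, $Q\ge0$, which excludes $\mathbf e_0$.

Suppose that $\mu$ has two atoms $p_1\ne p_2$, so that $\lambda>1$. Let
$$\Delta(q)=K(p_1,q)-K(p_2,q).$$
Choose small intervals $I_1,I_2$ around these atoms, and let
$$\phi=\frac{\mathbf 1_{I_1}}{\mu_\varepsilon(I_1)}-\frac{\mathbf 1_{I_2}}{\mu_\varepsilon(I_2)}.$$
This function has mean zero and stays bounded as $\varepsilon\to0$. By (4),
$$\Big(\lambda\iint K\phi\chi\,d\mu_\varepsilon\,d\nu_\varepsilon\Big)^2\le\varepsilon\int\phi^2d\mu_\varepsilon\cdot\varepsilon\int\chi^2d\nu_\varepsilon .$$
For $\chi=\chi_\eta$, the right-hand side is $O(\varepsilon)$. So $\int\Delta'\eta\,d\nu=0$ for all $\eta$, and $\Delta'$ vanishes at every atom of $\nu$. If instead $\chi$ is built from two atoms of $\nu$ in the same way as $\phi$, we find that $\Delta$ takes the same value at both.

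Now $\Delta$ is a difference of two Gaussians of equal width and distinct centers. It changes sign once and tends to zero at both ends, so $\Delta'$ has the same sign near $+\infty$ and $-\infty$. Also, $e^{q^2/2}\Delta'$ is a sum of two exponentials with affine coefficients. By Rolle's theorem, it has at most three zeros counted with multiplicity. So $\Delta$ has exactly two critical points, a positive maximum and a negative minimum. It follows that $\nu=\delta_q$, and we may take $q\ge0$.

If $q>0$, then $U(-p,q)<U(p,q)$ for $p>0$. Every global minimizer thus has $p\le0$ and $w<0$. By (8) there is only one such critical point, a contradiction. If $q=0$, then $\{p_1,p_2\}=\{\pm b\}$ and $|\Delta'(0)|=2abK(b,0)\ne0$, again a contradiction.

So $\mu$ is a Dirac mass, and by symmetry so is $\nu$. Proposition 3 identifies the limit as $\mathbf e_+$ or $\mathbf e_-$. ∎

### B. Additional Result: General Electorates and More Parties

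The failure of homogeneity for intolerant voters does not depend on the Gaussian electorate or on having two parties. Consider $n\ge2$ parties, and let each voter choose uniformly among the satisfactory ones, as in [4]. In the original units, the candidates of party $i$ move with velocity proportional to $G_i'$, where
$$G_i(y)=\frac1{\sqrt{2\pi}\,\sigma}\int s(x-y)\pi_i(x)\rho(x)\,dx,\qquad \pi_i=\int_0^1\prod_{j\ne i}\big(1-\zeta\,(s*\mu_j)\big)\,d\zeta .$$
The flow is well-posed as in Lemma 1, and it preserves full support.

**Proposition 9.** *Let $n\ge2$, and let $\rho$ be a uniformly continuous probability density. For all sufficiently small $\sigma$, no solution whose initial distributions all have full support converges weakly to a tuple of Dirac masses.*

**Proof.** Suppose that a solution converges to $(\delta_{y_1},\dots,\delta_{y_n})$, and evaluate $G_i$ and $\pi_i$ at this limit. The velocities converge pointwise. So the barrier property gives $G_i'\ge0$ to the left of $y_i$ and $G_i'\le0$ to its right. Each $G_i$ is thus unimodal, with its maximum at $y_i$.

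Below, $o(1)$ refers to $\sigma\to0$. It is uniform in the positions, because $\rho$ is bounded and uniformly continuous. Since $1/n\le\pi_2\le1$ and $y_2$ maximizes $G_2$, we have $\rho(y_2)\ge\|\rho\|_\infty/n-o(1)$. Moreover,
$$1-\sum_{j\ne1}s(x-y_j)\le\pi_1(x)\le1-\tfrac12s(x-y_2).$$
The upper bound gives $G_1(y_2)\le(1-2^{-3/2})\rho(y_2)+o(1)$.

On each side of $y_2$, within distance $O_n(\sigma)$, there is a point $y$ at distance at least $2\sigma\sqrt{\ln(4n)}$ from every $y_j$. At such a point, the lower bound gives $G_1(y)\ge\frac34\rho(y_2)-o(1)$. Since $1-2^{-3/2}<\frac34$, the function $G_1$ is not unimodal for small $\sigma$. This is a contradiction. ∎
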